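# Minimal Actuation for Collocated Shape Regulation of Heavy Soft Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collocated regulator can steer the whole shape of a soft robot when the actuation coordinates single out one equilibrium. We ask how many actuators this takes. The robot is a uniform, inextensible, unshearable, linearly elastic arm with dimensionless weight $\gamma$ and a constant actuation matrix. In the plane, the least number is asymptotic to $2\sqrt\gamma/(3\pi)$, and it makes the arm elastically dominated. In space, twice that number holds the upright arm locally. However, for $\gamma>7.84$ no finite set of actuators makes fine discretizations elastically dominated. Moreover, making the upright shape the only equilibrium with its actuation coordinates requires a number proportional to $\gamma$, however the actuators are distributed. This order is attained. When bending and twist are actuated segment by segment, asymptotically $\gamma/(12\pi\sqrt c)$ segments are necessary and sufficient to determine the shape for all mountings and all references within a fixed strain bound, where $c\le1$ is the ratio of torsional to bending stiffness. A PD with feedforward is then globally asymptotically stabilizing on all sufficiently fine discretizations, with a gain independent of their order.

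## 1 Introduction

A soft arm has infinitely many deformation modes and only a few motors. Collocated control feeds back the coordinates on which the motors do work and leaves the others to elasticity. Pustina et al. (2026) organize this approach into families of PD and PID-like regulators, intended for any discretization. Their global results for the whole shape require the robot to be *elastically dominated*: its potential energy must be convex in the unactuated directions at every configuration.

A condition of this kind appears in De Luca and Siciliano (1993) for flexible links, and in Borja et al. (2022) and Pustina et al. (2023) for soft robots. Della Santina (2020) and Nair et al. (2026) study how collocated control of a soft inverted pendulum fails at low stiffness. Liu et al. (2026) prove local stability for loaded rods whose unactuated directions are assumed to be restoring. On the mechanics side, Oliver-Butler et al. (2019) compute stiffness under prescribed tendon displacements, and Peyron and Burgner-Kahrs (2024) analyze multiple equilibria of planar tendon-driven robots.

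These stability results take the actuators as given. Yet each added actuator removes an unactuated direction, so one may expect that enough of them make any arm dominated. This paper asks whether that is so, and how many actuators global shape regulation needs. The analogous count for a scalar reaction–diffusion equation grows like the square root of the instability parameter (Azouani and Titi, 2014). Classical buckling theory gives the same law for planar arms. Spatial arms obey a different one, because rotations do not commute.

For the rod and actuator model of Section 2, we prove the following.

(i) Above the self-buckling weight of the unactuated arm, no finite set of actuators makes fine spatial discretizations elastically dominated.

(ii) Global regulation of the upright spatial arm by PD, cancellation or integral regulators needs order $\gamma$ actuators, although order $\sqrt\gamma$ hold it locally.

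(iii) Order $\gamma$ actuators suffice, without dominance, for every mounting and every reference within a fixed strain bound. For segmented arms with actuated bending and twist, we find the sharp asymptotic constant.

Section 2 sets up the model and Section 3 states the problem. Section 4 gives the results, from local to global, and Section 5 evaluates some of them numerically. The longer proofs are in the Appendix.

### 1.1 Notation

Primes denote derivatives in the arc length $s$. Integrals without limits are over $[0,1]$.

| Symbol | Description |
|---|---|
| $e_1,e_2,e_3$ | Standard basis of $\mathbb R^3$ |
| $\hat x$ or $x^\wedge$ | Matrix of $y\mapsto x\times y$ |
| $\lvert\cdot\rvert$ | Euclidean norm, or the induced matrix norm |
| $\lVert\cdot\rVert$ | $L^2$ norm |
| $j_{\alpha,i}$ | $i$-th positive zero of the Bessel function $J_\alpha$ |

## 2 Preliminaries

### 2.1 Dynamic model

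**Assumption 1.** The arm is a uniform, inextensible, unshearable, linearly elastic rod. It is straight at rest, clamped at its base and loaded by its own weight. Its bending stiffness is isotropic, and its torsional stiffness is $c\in(0,1]$ times its bending stiffness.

We normalize length and bending stiffness to one, and call $\gamma$ the weight per unit length. The strain $\kappa$ belongs to $H=L^2([0,1],\operatorname{span}(e_1,\dots,e_d))$. The case $d=1$ is the planar arm, $d=2$ is the spatial arm without twist, and $d=3$ is the full Kirchhoff rod. When $d\le2$ we set $c=1$.

The frame solves $R'=R\hat\kappa$ with $R(0)=I$, and the tangent is $\tau=Re_3$. The *mounting* is the upward unit vector $v$ in the base frame. With $K=\operatorname{diag}(1,1,c)$, the potential energy is
$$U(\kappa)=\int\tfrac12\kappa^TK\kappa+w\,\tau\cdot v,\qquad w(s)=\gamma(1-s).\tag{1}$$
We write $W(s)=\int_s^1w=\gamma(1-s)^2/2$. The *upright shape* is $\kappa=0$ with $v=e_3$.

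Given $\eta\in H$, put $\psi(s)=\int_0^sR\eta$. The matrix $X=R_{\kappa+\eta}R_\kappa^T$ solves $X'=X\hat\psi'$. Iterating gives
$$X=I+\hat\psi+\int_0^s\hat\psi\hat\psi'+O(\|\eta\|_{L^1}^3),\qquad 2\int_0^s\hat\psi\hat\psi'=\hat\psi^2+\Big(\int_0^s\psi\times\psi'\Big)^{\wedge}.\tag{2}$$
Substitution in (1) yields the following.

**Property 1.** Let $\Pi$ project onto the first $d$ components. The energy is smooth on $H$, with gradient
$$\nabla U=K\kappa+\Pi g,\qquad g=R^TN,\qquad N(s)=\int_s^1w\,\tau\times v,\qquad |g|\le W,\tag{3}$$
and Hessian
$$Q_\kappa(\eta)=\int\eta^TK\eta+N\cdot(\psi\times\psi')-w\,(\psi\times\tau)\cdot(\psi\times v).\tag{4}$$
The gravitational part of (4) is at most $\int w\,(\int_0^s|\eta|)^2$ in absolute value. In particular, $Q_\kappa$ is bounded uniformly in $\kappa$.

**Property 2.** If strains converge weakly, then $R$ and $g$ converge uniformly and $Q$ converges in norm. Hence $U$, being coercive and weakly lower semicontinuous, has a minimum on every closed affine subspace.

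Indeed, the frames are bounded in $H^1$, so the Arzelà–Ascoli theorem lets us pass to the limit in $R=I+\int_0^sR\hat\kappa$.

A *discretization* is a finite-dimensional subspace of $H$ with linear coordinates $q$. We fix any sequence $S_n$ of them whose orthogonal projections $P_n$ tend strongly to the identity. Piecewise constant and polynomial strains are examples, and "sufficiently fine" means that $n$ is large. On $S_n$, the dynamics are
$$M(q)\ddot q+C(q,\dot q)\dot q+D(q)\dot q+\nabla_qU=Au.\tag{5}$$
The coefficients are smooth, $M$ and $D$ are positive definite, and $\dot M-2C$ is skew-symmetric.

### 2.2 Collocated form

**Assumption 2.** The actuation coordinates are $\theta_a=h(\kappa)\in\mathbb R^m$, where $h_i(\kappa)=\int a_i\cdot\kappa$ for linearly independent $a_1,\dots,a_m\in H$. The inputs are unconstrained.

Thus $A$ is constant and $\theta_a=A^Tq$. Any linear complement $\theta_u$ gives the collocated form of Pustina et al. (2024). The assumption describes antagonistic tendons parallel to the backbone when $d\le2$, and other routings to first order in their offset. The experiments of Pustina et al. (2026) use $d=1$ and $a_1=e_1$.

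Let $V=\ker h$, and let $B$ be a right inverse of $h$. For large $n$, the maps $B_n=P_nB(hP_nB)^{-1}$ are uniformly bounded right inverses with range in $S_n$. Every $\eta\in V$ is therefore the limit of
$$P_n\eta-B_nh(P_n\eta)\in S_n\cap V.\tag{6}$$

### 2.3 Two sub-classes of arms

**Class 1.** A discretization $S_n$ is *elastically dominated* if $Q_\kappa$ is positive definite on $S_n\cap V$ for all $\kappa\in S_n$. This is the condition of Pustina et al. (2026), for any linear choice of $\theta_u$.

**Class 2.** An arm is *segmented* if there are nodes $0=s_0<\dots<s_k=1$ such that its actuation coordinates are the integrals of $\kappa$ over the intervals $I_j=[s_{j-1},s_j]$. It has $m=dk$ actuators. We write $\ell_j=s_j-s_{j-1}$.

### 2.4 Control objective

Let $q_d$ solve the unactuated statics for a reference $\theta_{a_d}$. That is, $A^Tq_d=\theta_{a_d}$ and $\nabla_qU(q_d)=Au_d$ for some $u_d$. With $\tilde\theta_a=\theta_{a_d}-\theta_a$, the PD with feedforward is
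$$u=K_P\tilde\theta_a-K_D\dot\theta_a+u_d,\qquad K_P>0,\quad K_D\ge0.\tag{7}$$

**Goal.** Choose as few actuators as possible so that (7) makes $(q_d,0)$ globally asymptotically stable on all sufficiently fine discretizations.

## 3 Shape determination: definition and design problem

**Definition 1.** A strain $\kappa$ is a *locked equilibrium* if $\nabla U(\kappa)\perp V$. The actuators *hold* it if, in addition, $Q_\kappa\ge\varepsilon\|\cdot\|^2$ on $V$ for some $\varepsilon>0$. They *determine* it if they hold it and no other locked equilibrium has the same actuation coordinates.

Holding is the continuum version of the local stability hypothesis in Pustina et al. (2026, Theorem 1). The next two lemmas connect determination to global regulation.

**Lemma 1.** *Fix a mounting and a reference $\theta_{a_d}$. If every locked equilibrium with $h=\theta_{a_d}$ is held, then there is exactly one, $\kappa^*$. Moreover, there are $n_0$ and $k_0$ such that, for $n\ge n_0$:*

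*(i) the unactuated statics on $S_n$ has exactly one solution $q_d$, and its frames tend uniformly to those of $\kappa^*$ as $n\to\infty$;*

*(ii) the regulator (7) makes $(q_d,0)$ globally asymptotically stable for all $K_P\ge k_0I$ and $K_D\ge0$, and for all $M,C,D$ as in (5).*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Let $v=e_3$, and suppose that $U(\kappa)<U(0)$ for some $\kappa\in V$. Then the upright shape is not determined. On every sufficiently fine discretization and for all gains, each regulator below has a trajectory that does not converge to the upright shape:*

*(i) the PD with feedforward;*

*(ii) a PD plus a model-based term that equals the actuated potential force whenever $\tilde\theta_a=0$;*

*(iii) either of these plus an integral or saturated integral with $K_I>0$, the integrator being part of the state.*

*Proof.* The minimizer of $U$ on $V$ is a second locked equilibrium. By (6), a minimizer $\bar q$ on $S_n\cap V$ has energy below $U(0)$ for large $n$. In case (i), $u_d=0$. Starting from rest at $\bar q$, the closed-loop energy is below $U(0)$ and never increases. In the other cases $\bar q$ is a closed-loop equilibrium, with a suitable integrator state in (iii). ∎

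**Problem 1.** Find the least number of actuators that determine the upright shape. Find the least number that determine a shape for every mounting and every reference within a given strain bound.

**Example (a hidden hinge).** Let $d\ge2$. On the four quarters of an interval of length $\ell$, let the strain take the values
$$\frac{2\pi z}{\ell}\,(e_1,\ e_2,\ -e_1,\ -e_2).\tag{8}$$
Its integral is zero and its elastic energy is $2\pi^2z^2/\ell$. It rotates the frame by $\Gamma(z)=X_1X_2X_1^{-1}X_2^{-1}$, where $X_i=\exp(\frac\pi2z\hat e_i)$. Since $\Gamma(1)e_3=-e_2$, a segment can turn the arm through a right angle without changing its actuation coordinates.

Take six equal segments and $\gamma=350<36\pi^2$. By (4) and Poincaré's inequality on each segment, the upright shape is held. However, the hinge with $z=1$ in the first segment costs $12\pi^2<119$ and releases at least $W(1/6)>121$. Lemma 2 therefore applies.

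## 4 Actuator counts

The two propositions below apply classical buckling calculations (Greenhill, 1881; Timoshenko and Gere, 1961) and the practice of bracing at the nodes of a higher mode (Olhoff and Åkesson, 1991). They are the baseline for the four theorems that follow.

### 4.1 Planar arms

Greenhill's problem $\varphi''+\gamma(1-s)\varphi=0$, $\varphi(0)=\varphi'(1)=0$, has eigenvalues
$$\gamma_i=\tfrac94j_{-1/3,i}^2\approx7.837,\ 55.98,\ 148.5,\ 285.4,\ \dots$$
Let $\varphi_i$ be its modes. The number $n_G=\#\{i:\gamma_i\le\gamma\}$ is asymptotic to $2\sqrt\gamma/(3\pi)$.

**Proposition 1.** *Let $d=1$. Holding the upright shape requires $m\ge n_G$. Conversely, take $m=n_G$ and $h_i=\int_0^{s_i}\kappa_1$, where the $s_i$ are the interior zeros of $\varphi_{m+1}$. Then every discretization is elastically dominated, and a shape is determined for every reference and mounting.*

*Proof.* Here $Q_\kappa=\int\psi_1'^2-w(\tau\cdot v)\psi_1^2\ge\int\psi_1'^2-w\psi_1^2$, with equality for the upright shape. The last form is nonpositive on a space of dimension $n_G$, which meets $V$ nontrivially if $m<n_G$.

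On each of its nodal intervals, $\varphi_{m+1}$ is the ground state. The stated actuators therefore give $Q_\kappa\ge(1-\gamma/\gamma_{m+1})\|\eta\|^2$ on $V$. Lemma 1 concludes the proof. ∎

In the plane, then, global regulation takes no more actuators than local holding.

### 4.2 Spatial arms: local counts

**Proposition 2.** *For $d\ge2$, the least number of actuators that hold the upright shape is $2n_G$. For $d=3$, the least number that hold the straight horizontal shape is $1+n_P$, where*
$$n_P=\#\{i:6\sqrt c\,j_{-1/6,i}\le\gamma\}\sim\frac{\gamma}{6\pi\sqrt c}.$$

*Proof.* At the upright shape, (4) is the sum of two planar forms and $c\int\psi_3'^2$. This gives the first claim.

For $\kappa=0$ and $v=e_2$, the gradient is $-We_1$, which must lie in the span of the $a_i$. An integration by parts gives
$$Q_0=\int\psi_1'^2+(\psi_2'+W\psi_3)^2+c\psi_3'^2-W^2\psi_3^2.$$
The last two terms form Prandtl's lateral buckling problem. Its solution with zero slope at the tip is $\sqrt x\,J_{-1/6}(\gamma x^3/(6\sqrt c))$, where $x=1-s$. Thus $Q_0\le0$ on a space of dimension $n_P$ orthogonal to $We_1$, and $n_P$ further actuators are needed. Twist actuators ending at the interior zeros of the next mode suffice. ∎

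### 4.3 Spatial arms: elastic dominance

**Theorem 1.** *Let $d\ge2$, with any mounting and any finite set of actuators. If $\gamma<c\gamma_1$, every discretization is elastically dominated. If $\gamma>\gamma_1$, no sufficiently fine discretization is.*

*Proof.* See Appendix B. ∎

For twist-free spatial models, the threshold is thus exactly that of the unactuated arm. Above it, dominance observed in a coarse model disappears under refinement.

### 4.4 Spatial arms: lower bound for global regulation

Dominance is only a sufficient condition, so its failure does not settle Problem 1. The next result shows that too few actuators always leave a hidden hinge, whatever the fields $a_i$.

**Theorem 2.** *Let $v=e_3$. For any $m$ actuators, there is $\kappa\in V$ with $U(\kappa)<U(0)$ in each of the following cases:*

*(i) $d\ge2$ and $\gamma\ge6400\max(m,1)$;*

*(ii) $d=3$, $m\le\gamma/(41\sqrt c)$, and $\gamma$ exceeds a constant that depends only on $c$.*

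*In both cases, the conclusions of Lemma 2 hold.*

*Proof.* See Appendix C. ∎

### 4.5 Spatial arms: global regulation without dominance

By Lemma 1, it is enough to have a positive Hessian at the locked equilibria. Short segments force every locked equilibrium to have moderate strain, and the Hessian can then be estimated there.

**Theorem 3.** *Consider a segmented arm with $d\ge2$ and $\ell=\max_j\ell_j$. Given $\varrho\ge0$ and $\lambda\in(0,1)$, set*
$$b=\frac{\pi\lambda}{\sqrt c\,\sin\pi\lambda}\big(\varrho+\sqrt{4\pi\gamma\ell}\big).$$
*Suppose that*
$$\ell_jW(s_{j-1})\le2\pi\lambda\sqrt c\quad\text{for all }j,\qquad\gamma\ell^2(1+b)^2<(1-\lambda)c.\tag{9}$$
*Then, for every mounting and every $\kappa_d\in H$ with $|\kappa_d|\le\varrho$, the actuators determine a shape with coordinates $h(\kappa_d)$. Its frames are within $2\ell(1+b)^2$ of those of $\kappa_d$, and the global stability conclusions of Lemma 1 hold.*

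*Proof.* See Appendix D. ∎

**Theorem 4.** *Fix $c$ and $\varrho$, and let $\gamma\to\infty$.*

*(i) For $d\ge2$, there are segmented arms with*
$$k=(1+o(1))\frac{\gamma}{12\pi\sqrt c}$$
*segments to which Theorem 3 applies, with frame error tending to zero.*

*(ii) For $d=3$, the constant is sharp. If a segmented arm determines a shape at $\theta_{a_d}=0$ for both $v=e_3$ and $v=e_2$, then $k\ge(1-o(1))\gamma/(12\pi\sqrt c)$.*

*Proof.* See Appendix E. ∎

The table summarizes the least numbers of actuators to leading order. The last column bounds both numbers in Problem 1.

| Model | Hold upright | Dominance in fine discretizations | Determination |
|---|---|---|---|
| $d=1$ | $\frac{2}{3\pi}\sqrt\gamma$ | $\frac{2}{3\pi}\sqrt\gamma$ | $\frac{2}{3\pi}\sqrt\gamma$ |
| $d=2$ | $\frac{4}{3\pi}\sqrt\gamma$ | impossible | between $\frac{\gamma}{6400}$ and $\frac{\gamma}{6\pi}$ |
| $d=3$ | $\frac{4}{3\pi}\sqrt\gamma$ | impossible | between $\frac{\gamma}{41\sqrt c}$ and $\frac{\gamma}{4\pi\sqrt c}$ |

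## 5 Numerical values

The values in this section come from the formulas above, not from experiments. Consider a solid circular arm of length $L$, radius $r$, density $\rho$, Young's modulus $E$ and Poisson's ratio $\nu$. Under gravitational acceleration $g_0$, it has $\gamma=4\rho g_0L^3/(Er^2)$ and $c=1/(1+\nu)$.

The parameters reported by Pustina et al. (2026) give $\gamma\approx0.57$. Without payload, their arm is therefore dominated in every discretization, planar or spatial.

The planar pendulum simulated by Nair et al. (2026) has $\gamma\approx43.6$. Locking its tip angle holds it upright only for $\gamma<\frac94j_{1/3,1}^2\approx18.96$. Moving the single torque to $s\approx0.48$, the node of $\varphi_2$, makes it dominated.

The next table gives exact counts for $c=2/3$.

| $\gamma$ | Plane, determination | Space, hold upright | $d=3$, hold horizontal |
|---|---|---|---|
| 43.6 | 1 | 2 | 4 |
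| 140 | 2 | 4 | 10 |
| 350 | 4 | 8 | 24 |

## 6 Conclusions

For uniform rods with a constant actuation matrix, determining the shape takes order $\sqrt\gamma$ actuators in the plane and order $\gamma$ in space. At fixed material and cross-section, the greatest length whose shape $m$ actuators determine thus grows like $m^{2/3}$ in the plane and $m^{1/3}$ in space. Heavy spatial arms cannot be made elastically dominated, but suitably segmented ones are still globally regulated by a PD with feedforward.

The optimal constant for arbitrary actuators remains open. The lower bounds do not cover configuration-dependent actuation matrices, or regulators outside Lemma 2 such as swing-up strategies.

# Appendix

## A Proof of Lemma 1

*Uniqueness.* Consider the negative gradient flow of $U$ on $\{h=\theta_{a_d}\}$. The gradient is globally Lipschitz and $U$ is coercive. Each trajectory is therefore bounded and contains a sequence along which $P_V(K\kappa+\Pi g)\to0$, where $P_V$ projects onto $V$.

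Along a weakly convergent subsequence, $g$ converges uniformly. Since $P_VK$ is invertible on $V$, that subsequence converges strongly to a locked equilibrium. By hypothesis this equilibrium is a sink, so the whole trajectory converges to it. The basins of the sinks are disjoint open sets that cover a connected space, so there is exactly one sink.

The same argument applies to any smooth coercive function in finite dimension whose critical points all have positive definite Hessian.

*Compactness.* The form $Q_{\kappa^*}$ is bounded on $H$ and coercive on $V$. Writing $\eta=(\eta-Bh(\eta))+Bh(\eta)$ and using Young's inequality shows that $Q_{\kappa^*}+k_1|h|^2$ is coercive on $H$ for some $k_1$.

Suppose that $n_j\to\infty$ and that $\kappa_j\in S_{n_j}$ satisfy
$$\nabla U(\kappa_j)\perp S_{n_j}\cap V,\qquad h(\kappa_j)\to\theta_{a_d}.\tag{10}$$
Testing with $\kappa_j-B_{n_j}h(\kappa_j)$ and using $|g|\le\gamma/2$ shows that $\kappa_j$ is bounded. By (6) and Property 2, every weak cluster point is a locked equilibrium, so $\kappa_j\rightharpoonup\kappa^*$. Hence $Q_{\kappa_j}+k_1|h|^2$ is positive definite for large $j$.

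In particular, for large $n$, all solutions of the unactuated statics have positive definite Hessian on $S_n\cap V$. The uniqueness argument and Property 2 give (i).

*Closed loop.* On $S_n$, define $U_{cl}=U+u_d^T\tilde\theta_a+\frac12\tilde\theta_a^TK_P\tilde\theta_a$. Let $\kappa$ be a critical point, and let $\delta$ be its difference from the strain of $q_d$. Subtracting the two equilibrium equations and testing with $\delta$ gives
$$\tilde\theta_a^TK_P\tilde\theta_a\le\gamma\|\delta\|-c\|\delta\|^2\le\gamma^2/(4c).$$
Any sequence of critical points with $n\to\infty$ and $\lambda_{\min}(K_P)\to\infty$ thus satisfies (10). By contradiction, there are $n_0$ and $k_0$ beyond which every critical point of $U_{cl}$ has positive definite Hessian. Then $q_d$ is the only critical point, and it is the strict minimum.

The function $\frac12\dot q^TM\dot q+U_{cl}$ has compact sublevel sets. Its time derivative is $-\dot q^TD\dot q-\dot\theta_a^TK_D\dot\theta_a$. LaSalle's principle gives (ii). ∎

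## B Proof of Theorem 1

Put $\phi(s)=\int_0^s|\eta|$. Property 1 gives
$$Q_\kappa(\eta)\ge\int c\phi'^2-w\phi^2\ge(c-\gamma/\gamma_1)\|\eta\|^2,$$
which proves the first claim.

Now let $\gamma>\gamma_1$. Choose a rotation $R_0$ about an axis orthogonal to $e_3$ with $R_0e_3=v$. For an integer $p\ge2$, let $\kappa^p$ vanish outside the intervals $E_i=[i/p,\,i/p+p^{-2}]$, $0\le i<p$. On $E_0$, let it produce $R_0$. On every other $E_i$, let it produce a half turn about $e_1$ followed by a half turn about $e_2$. Their product is $\operatorname{diag}(-1,-1,1)$. Only bending strains are used.

On the gap after $E_i$ we have $\tau=v$ and $Re_1=(-1)^iR_0e_1$. Set $\eta^p=(-1)^i\varphi_1'e_1$ on that gap, and $\eta^p=0$ on all the $E_i$. Then $\psi$ is parallel to the fixed vector $R_0e_1\perp v$, so $\psi\times\psi'=0$. Moreover, $\psi\to\varphi_1R_0e_1$ uniformly. By (4),
$$Q_{\kappa^p}(\eta^p)\to\int\varphi_1'^2-w\varphi_1^2<0.$$

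The alternating signs give $\eta^p\rightharpoonup0$, so $h(\eta^p)\to0$. Since the Hessians are uniformly bounded, $Q_{\kappa^p}$ is negative at $\eta^p-Bh(\eta^p)\in V$ for some $p$. Fix this $p$. Approximating $\kappa^p$ by $P_n\kappa^p$, and the negative direction by (6), shows that dominance fails for all large $n$. ∎

## C Proof of Theorem 2

*Case (i).* We may assume $m\ge1$, since adding an actuator only shrinks $V$. Divide $[0,1/3]$ into $p=11m$ equal cells. Place the strain (8) with amplitude $z_i$ in cell $i$, and set $\kappa=0$ elsewhere.

The vectors $z$ for which $\kappa\in V$ form a subspace of $\mathbb R^p$ of codimension at most $m$. Its orthogonal projector $P$ has trace at least $10m$, so $P_{jj}\ge10/11$ for some $j$. Let $z$ be column $j$ of $P$ divided by $P_{jj}$. Then
$$z_j=1,\qquad|z|^2=1/P_{jj}\le1.1.$$

The commutator satisfies $|\Gamma(z_i)-I|\le2|X_1-I||X_2-I|\le\pi^2z_i^2/2$. Summing over $i\ne j$ gives $|R(1/3)-\Gamma(1)|\le\pi^2/20$. Hence $\tau\cdot e_3\le\pi^2/20$ on $[1/3,1]$, and
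$$U(\kappa)-U(0)\le2\pi^2(33m)(1.1)-\Big(1-\frac{\pi^2}{20}\Big)\frac{2\gamma}{9}<717m-0.1125\gamma<0.$$

*Case (ii).* We spread the hinge over many small loops. Their effect follows from the area rule of nonholonomic control (Leonard and Krishnaprasad, 1995), which is contained in (2). Implicit constants depend only on $c$.

On an interval $[a,a+\ell]$ and for $z\in\mathbb C$, consider the strain
$$\kappa_1=0,\qquad\kappa_2+\mathrm i\sqrt c\,\kappa_3=\frac z\ell\,e^{2\pi\mathrm i(s-a)/\ell}.\tag{11}$$
Its primitive $\chi$ describes an ellipse of area $\alpha=|z|^2/(4\pi\sqrt c)$, so $\int_a^{a+\ell}\chi\times\chi'=2\alpha e_1$. By (2), it rotates the frame by $\exp(\alpha\hat e_1)+O(|z|^3)$. Its elastic energy is $2\pi\sqrt c\,\alpha/\ell$.

Let $\beta=0.525^2$ and $Y(s)=W(s)-\beta W(0)$. On $[0,0.471]$, the function $Y$ exceeds a positive multiple of $\gamma$. Starting from $s_0=0$, let $s_i>s_{i-1}$ be the least solution of
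$$(s_i-s_{i-1})Y(s_i)=2\pi\sqrt c,$$
and stop at the first $s_p\ge0.47$. For large $\gamma$ these cells exist and have length $O(1/\gamma)$. A Riemann sum gives
$$2\pi\sqrt c\,p=(1+o(1))\int_0^{0.47}Y=(0.07708\ldots+o(1))\gamma.$$
Thus $2p\ge0.0245\gamma/\sqrt c$ and $2p-m\ge10^{-4}\gamma$ for large $\gamma$.

Place (11) with amplitude $z_i$ in cell $i$, and set $\kappa=0$ elsewhere. The amplitudes for which $\kappa\in V$ form a real subspace $Z\subset\mathbb R^{2p}$ of dimension at least $10^{-4}\gamma$.

An extreme point of $Z\cap[-1,1]^{2p}$ has at least $\dim Z$ coordinates equal to $\pm1$. Otherwise a nonzero vector of $Z$ would vanish at all those coordinates, and the point could move both ways along it. Rescale an extreme point so that $\sum\alpha_i=3\pi/4$. Then $\max|z_i|$ and $\sum|z_i|^3$ are both $O(\gamma^{-1/2})$.

Put $\phi_0=0$, $\phi_i=\alpha_1+\dots+\alpha_i$ and $s_{p+1}=1$. On $[s_i,s_{i+1}]$ we have $\tau\cdot e_3=\cos\phi_i+O(\gamma^{-1/2})$. The elastic energy is $\sum Y(s_i)\alpha_i$. Summation by parts yields
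$$U(\kappa)-U(0)=\sum_{i=1}^pW(s_i)\big(\alpha_i-\cos\phi_{i-1}+\cos\phi_i\big)-\frac{3\pi}4\beta W(0)+O(\sqrt\gamma).$$
Each bracket is nonnegative and $W(s_i)\le\gamma/2$. Therefore
$$U(\kappa)-U(0)\le\frac\gamma2\Big[(1-\beta)\frac{3\pi}4-1-\frac{\sqrt2}2\Big]+O(\sqrt\gamma).$$
Since $(1-\beta)\frac{3\pi}4<1.7068$ and $1+\frac{\sqrt2}2>1.7071$, this is negative for large $\gamma$. ∎

## D Proof of Theorem 3

Differentiating (3) gives
$$g'=g\times\kappa+f,\qquad f=-w\,e_3\times R^Tv.\tag{12}$$
We first localize the Hessian.

**Property 3.** *For a segmented arm, let $\eta\in V$ and $\chi=\int_0^s\eta$. Suppose that $\ell_j\le\ell$ and $|\kappa|\le b$ on every segment where $\eta$ is not identically zero. Then*
$$\Big|Q_\kappa(\eta)-\sum_j\int_{I_j}\big[\eta^TK\eta+g(s_{j-1})\cdot(\chi\times\chi')\big]\Big|\le\gamma\ell^2(1+b)^2\|\eta\|^2.$$

*Proof.* Since $\chi$ vanishes at the nodes, $\|\chi\|\le\ell\|\eta\|/\pi$. Write $\psi=R\chi+\sigma$, where $\sigma=-\int_0^sR(\kappa\times\chi)$. Then $\|\sigma\|\le\|\sigma'\|\le b\|\chi\|$ and $\|\psi\|\le(1+b)\|\chi\|$. Also,
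$$N\cdot(\psi\times\psi')=g\cdot(\chi\times\chi')+(N\times\sigma)\cdot\psi'.$$
There are three error terms.

- Integrate $(N\times\sigma)\cdot\psi'$ by parts, using $\psi(0)=N(1)=0$, $|N|\le\gamma/2$ and $|N'|\le\gamma$. It contributes at most $\frac32\gamma b(1+b)\|\chi\|^2$.
- The last term of (4) contributes at most $\gamma(1+b)^2\|\chi\|^2$.
- By (12), replacing $g$ with $g(s_{j-1})$ costs at most $\gamma\ell(1+b)\|\chi\|\|\eta\|$.

The claim follows because $\frac{5}{2\pi^2}+\frac1\pi<1$. ∎

*Strain of the locked equilibria.* Let $\kappa$ be any locked equilibrium with $h(\kappa)=h(\kappa_d)$. Then $K\kappa+\Pi g$ is constant on each $I_j$. By (12), $y=K^{1/2}\kappa$ is absolutely continuous there and satisfies
$$y'=-\Omega y-K^{-1/2}\Pi f,\qquad\Omega=K^{-1/2}\Pi\hat g\Pi K^{-1/2}.$$
The matrix $\Omega$ is skew-symmetric. Up to sign, its independent entries are $g_1/\sqrt c$, $g_2/\sqrt c$ and $g_3$ when $d=3$, and $g_3$ when $d=2$. Thus (9) gives
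$$|\Omega|\le|g|/\sqrt c\le2\pi\lambda/\ell_j\quad\text{on }I_j.\tag{13}$$
Since $f\perp e_3$, the forcing term has norm at most $w_j=w(s_{j-1})$.

We now use the midpoint argument from the Schur–Schmidt comparison theorem for curves (see Chern, 1967). Let $\bar s$ be the midpoint of $I_j$, and let $\Psi'=-\Omega\Psi$ with $\Psi(\bar s)=I$. For a unit vector $x$, the curve $\Psi x$ moves on the unit sphere with speed at most $2\pi\lambda/\ell_j$. Since $\lambda<1$,
$$x\cdot\Psi(s)x\ge\cos\big(2\pi\lambda(s-\bar s)/\ell_j\big)\quad\text{on }I_j.$$
The right side has mean $\mu=\sin(\pi\lambda)/(\pi\lambda)\in(0,1)$.

Variation of constants gives $|y(s)-\Psi(s)y(\bar s)|\le w_j\ell_j/2$. The mean of $y$ on $I_j$ has norm at most $\varrho$. Taking $x$ along $y(\bar s)$, we obtain $\mu|y(\bar s)|\le\varrho+w_j\ell_j/2$. Hence $|y|\le(\varrho+w_j\ell_j)/\mu$ on $I_j$. Finally,
$$(w_j\ell_j)^2=2\gamma\ell_j^2W(s_{j-1})\le4\pi\gamma\ell,$$
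so $|\kappa|\le b$ on the whole arm.

*Every locked equilibrium is held.* Let $\eta\in V$ and $\xi=K^{1/2}\chi$. Then $g(s_{j-1})\cdot(\chi\times\chi')=\xi'^T\Omega(s_{j-1})\xi$. Because $\xi$ vanishes at both ends of $I_j$, subtracting its mean does not change the integral of this expression. The periodic Wirtinger inequality and (13) give
$$\Big|\int_{I_j}\xi'^T\Omega(s_{j-1})\xi\Big|\le\frac{2\pi\lambda}{\ell_j}\cdot\frac{\ell_j}{2\pi}\int_{I_j}|\xi'|^2=\lambda\int_{I_j}\eta^TK\eta.$$
By Property 3,
$$Q_\kappa(\eta)\ge\big[(1-\lambda)c-\gamma\ell^2(1+b)^2\big]\|\eta\|^2.$$
The bracket is positive by (9), so Lemma 1 applies.

*Frame error.* Let $\chi=\int_0^s(\kappa-\kappa_d)$. It vanishes at the nodes and $\varrho\le b$, so $|\chi|\le\ell b$. If $R_d$ is the frame of $\kappa_d$, then $(RR_d^T)'=R\hat\chi'R_d^T$. Integration by parts gives $|R-R_d|\le\ell b(1+2b)\le2\ell(1+b)^2$. ∎

## E Proof of Theorem 4

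*Part (i).* Fix $\lambda<1$ and define the segments recursively by
$$\ell_j=\min\{\gamma^{-3/4},\ 2\pi\lambda\sqrt c/W(s_{j-1}),\ 1-s_{j-1}\}.$$
Then $b=O(\gamma^{1/8})$, so $\gamma\ell^2(1+b)^2=O(\gamma^{-1/4})$ and (9) holds for large $\gamma$. The frame error is $O(\gamma^{-1/2})$.

At most $\gamma^{3/4}+1$ segments attain the first or third term of the minimum. Each of the others satisfies $\int_{I_j}W\ge2\pi\lambda\sqrt c-\gamma^{-1/2}$. Since $\int W=\gamma/6$, we have $k\le(1+o(1))\gamma/(12\pi\lambda\sqrt c)$. The first condition in (9) also gives $k\ge\gamma/(12\pi\sqrt c)$. Letting $\lambda\to1$ slowly enough proves (i).

*Part (ii).* For $v=e_3$, the upright shape is the only locked equilibrium in $V$, so it minimizes $U$ there. Place the hinge (8) with $z=1$ in the first half of $I_j$. It costs $4\pi^2/\ell_j$ and releases at least $W(s_{j-1}+\ell_j/2)\ge W(s_{j-1})/4$. Hence
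$$\ell_jW(s_{j-1})\le16\pi^2.$$
Fix $\delta\in(0,1)$, and call $I_j$ *proximal* if $s_{j-1}\le1-\delta$. Proximal segments cover $[0,1-\delta]$ and have length $O(1/\gamma)$. From here on, constants depend only on $\delta$ and $c$.

For $v=e_2$, minimize $U$ over the planar strains $\kappa=\phi'e_1\in V$, with $\phi(0)=0$. For these strains,
$$g=-Fe_1,\qquad F(s)=\int_s^1w\cos\phi.$$
At the minimizer, $\phi'-F$ is constant on each segment. It is therefore a locked equilibrium of the spatial arm, and by hypothesis it is held.

On each segment $|\phi''|\le\gamma$, and $\phi$ vanishes at both ends. On proximal segments this gives $|\kappa|\le\gamma\ell_j=O(1)$ and $|\phi|\le\gamma\ell_j^2=O(1/\gamma)$. Consequently,
$$F\ge W-\gamma\delta^2-O(1/\gamma).$$

Test the Hessian with the loop (11) on one proximal segment, taking $z=\ell_j$. Property 3 gives
$$0\le Q_\kappa(\eta)=\ell_j-\frac{F(s_{j-1})\,\ell_j^2}{2\pi\sqrt c}+O(\ell_j/\gamma).$$
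Thus $\ell_jF(s_{j-1})\le2\pi\sqrt c+O(1/\gamma)$. Summing over the proximal segments, and using that $W$ decreases, we obtain
$$k\big(2\pi\sqrt c+o(1)\big)\ge\int_0^{1-\delta}W-\gamma\delta^2-o(1)=\gamma\Big(\frac{1-\delta^3}6-\delta^2\Big)-o(1).$$
Let $\gamma\to\infty$ and then $\delta\to0$. ∎
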